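# Tight Guarantees for Approximate Submodularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function whose values are observed through persistent i.i.d. multiplicative noise. For every fixed cardinality $k$ we show that the optimal approximation ratio is exactly $k/(k+1)$, and that a deterministic algorithm approaches it with high probability. This closes the gap left by Hassidim and Singer. We then extend their $1-1/e$ guarantee from uniform matroids to all simple matroids. General matroids on $n$ elements have a sharp transition: the optimal ratio is $1/2$ up to rank $\log_2\log_2 n$, and $1-1/e$ is attainable from rank $\log_2\log_2 n+O(1)$ on. For intersections of $P\ge2$ matroids of any rank we obtain ratio $1/P-\epsilon$, and $(2-o(1))/P$ for large $P$.

## 1 Introduction

Let $f:2^N\to\mathbb R_+$ be monotone and submodular, with $|N|=n$. We wish to maximize $f$ over a family $\mathcal F$ of feasible sets, but can only query $\tilde f(S)=\xi_Sf(S)$. The multipliers $\xi_S$ are drawn once, independently, from a distribution $\mathcal D$. Repeating a query therefore reveals nothing.

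The model is due to Hassidim and Singer [HS17]. The following guarantees are known.

- **Cardinality constraints.** The main theorem of [HS18] gives $1-1/e-\epsilon$, deterministically for $k\ge3$ and in expectation for $k=2$. For fixed $k$, that paper obtains $1-1/k-\epsilon$ with high probability and $k/(k+1)-o(1)$ in expectation. Its impossibility bound is $(2k-1)/(2k)$, for a distribution that varies with $n$.
- **One matroid.** Huang et al. [HWYZ22] obtain $(1-1/e)/2-\epsilon$ for rank $\Omega(\epsilon^{-1}\log\epsilon^{-1})$. Bhawalkar et al. [BCF+25] obtain $1-1/e-\epsilon$ for rank $\Omega(\epsilon^{-1}\log^2(n/\epsilon))$. Both algorithms are randomized.
- **Several matroids.** A ratio of $1/(P+1)-\epsilon$ for $P$ matroids is stated in [HS18]. Huang et al. [HWYZ22, Appendix A] argue that the algorithm given there does not attain it.

### 1.1 Our Contribution

- **The exact ratio for every fixed cardinality.** We raise the high-probability guarantee from $1-1/k$ to $k/(k+1)$, and lower the impossibility bound to the same value. For $k=2$, the interval $[1/2,3/4]$ shrinks to $2/3$.
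- **$1-1/e$ for every simple matroid.** The condition $k\ge2$ in [HS18] says that the uniform matroid has no parallel elements. We show that this condition suffices for every matroid.
- **A sharp rank threshold for general matroids.** We reduce the rank needed for $1-1/e-\epsilon$ from order $\log^2n$ to $\log_2\log_2n+O(1)$. This is optimal up to the additive constant. At smaller ranks we obtain $1/2$, which is also optimal.
- **A reduction for intersections of matroids.** Exact-oracle algorithms that query only small sets keep their ratio under noise, up to a cap of $1/2$, at every rank.

### 1.2 Technical Overview

**Definition.** A distribution $\mathcal D$ is **admissible** if $\xi\sim\mathcal D$ has positive mean, $\mathbb E e^{t|\xi|}<\infty$ for some $t>0$, and either $\xi$ is bounded above or
$$\lim_{x\to\infty}\Pr[\xi>cx]/\Pr[\xi>x]=0\qquad\text{for every }c>1 .$$

This includes the generalized exponential tail distributions of [HS18]. An unbounded one has density $\rho(x)=\exp(-(a+o(1))x^\beta)$ with $a>0$ and $\beta\ge1$. Hence $\rho(cx)/\rho(x)\to0$, and integrating gives the tail condition.

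Throughout, $\mathcal D$ is admissible, $\mathcal D$, $\epsilon$ and $P$ are fixed, and $n\to\infty$. "W.h.p." means with probability $1-o(1)$ over the noise, uniformly in $f$ and the constraint. We write $\log$ for $\log_2$. Matroids are given by independence oracles and have no loops, so $n$ counts only elements that can be selected. As in [HS18], infeasible sets may be queried.

**Theorem 1.** *Fix $k\ge1$. Under a cardinality constraint $k$, a deterministic polynomial-time algorithm obtains ratio $k/(k+1)-\epsilon$ w.h.p. Conversely, for some bounded generalized exponential tail distribution depending only on $k$ and $\epsilon$, no randomized algorithm guarantees more than $k/(k+1)+\epsilon$ in expectation.*

**Theorem 2.** *There is a constant $C$, depending only on $\mathcal D$, such that the following hold for matroids of rank $r$.*

- *(a) If the matroid is simple, or if $r\ge\log\log n+C$, a deterministic polynomial-time algorithm obtains ratio $1-1/e-\epsilon$ w.h.p.*
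- *(b) For every matroid, a deterministic polynomial-time algorithm obtains ratio $1/2-\epsilon$ w.h.p.*
- *(c) For every $1\le r\le\log\log n$ there is a partition matroid of rank $r$ on which, under exponential noise, no randomized algorithm guarantees more than $1/2+o(1)$ in expectation.*

Both impossibility results allow unlimited queries. With polynomially many queries, $1-1/e$ is optimal even without noise [NW78].

**Theorem 3.** *For an intersection of $P\ge2$ matroids of any rank, a deterministic polynomial-time algorithm obtains ratio $1/P-\epsilon$ w.h.p. The ratio can also be taken to be $(2-\gamma_P)/P$, where $\gamma_P\to0$ as $P\to\infty$.*

The difficult case is small rank. Averaging over $z$ in a large set $A$ reveals $g(S)=\mathbb E_zf(S+z)$, but not $f(S)$. There are two ways to use this information. We can leave room for $z$ and collect $g(S)$, or use the whole budget and collect at least $g(S)-g(\emptyset)$. The better of the two gives the tight ratios $k/(k+1)$ and $1/2$. We choose $A$ in general position, so that leaving room for $z$ is itself a matroid constraint.

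For one matroid, this approach reaches $1-1/e$ unless almost all elements lie in a flat of rank at most two. In that case we can list all independent sets. We then average over all $2^r$ subsets of a base, and these averages concentrate once $2^r$ exceeds a constant multiple of $\log n$.

**Paper organization.** Section 2 shows how to run an exact-oracle algorithm on a sampled mean. Section 3 gives the algorithm for small rank and applies it to cardinality constraints. Section 4 treats matroids. Deferred proofs are in Appendices A and B, lower bounds in Appendix C, and the origins of the techniques in Appendix D.

## 2 The Repaired Sampled Mean

Let $\mathcal F$ be the intersection of matroids $M_1,\dots,M_P$. Let $O$ be an inclusion-maximal optimal solution and $\mathtt{OPT}=f(O)$. By rescaling $\xi$ and $f$ we assume $\mathbb E\xi=1$. We also assume $\mathtt{OPT}>0$ and $\epsilon\le1/10$.

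Fix a maximal feasible set $B$, without querying $\tilde f$, and put $r=P|B|$. Every feasible set has at most $r$ elements, so we truncate each matroid to rank at most $r$. When $P=1$, the set $B$ is a base and $r$ is the rank. Put $W=\max_xf(\{x\})\le\mathtt{OPT}$. Then $f(S)\le\max\{1,|S|\}W$ for all $S$.

We use two standard facts. First, let $h$ be monotone and submodular. Order a set $T$, and let $w_x\ge0$ be the marginal value of $x\in T$ with respect to its predecessors. Then
$$w(T)=h(T)-h(\emptyset),\qquad h(T\setminus Y)\ge h(T)-w(Y)\quad\text{for }Y\subseteq T.\tag{1}$$

Second, Bernstein's inequality gives $\kappa=\kappa(\mathcal D)>0$ with the following property. For at most $q$ distinct fixed sets $Q_i$ with $f(Q_i)\le U$, and for $0<\delta\le1$,
$$\Pr\Big[\Big|\sum_i\big(\tilde f(Q_i)-f(Q_i)\big)\Big|>\delta qU\Big]\le2e^{-\kappa\delta^2q}.\tag{2}$$

**Definition.** An **$\alpha$-solver** is a deterministic polynomial-time $\alpha$-approximation algorithm for normalized monotone submodular maximization over $P$ matroids, with an exact oracle, that satisfies the following for some integer constant $b\ge1$. If $K\ge1$ and all marginal values are positive and at least $1/K$ times the optimum, then all its value queries have size at most $bK$.

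The following are solvers, as we check in Appendix A:

- the algorithm of Buchbinder and Feldman [BF24], with $P=1$ and $\alpha=1-1/e-\epsilon$;
- that of Lee, Sviridenko and Vondrák [LSV10], with $P\ge2$ and $\alpha=1/(P+\epsilon)$;
- that of N. Singer and Thiery [ST26], with $P$ large and $1/\alpha=P/2+o(P)$.

Fix a solver and set
$$L=\lceil\log n\rceil,\qquad s=4br^2L,\qquad m=\text{the least power of two that is at least }s^9 .$$

**Definition.** A **sampled mean** $g$ and its estimate $\tilde g$ are of one of two kinds. For a set $A$ with $|A|\ge m$, and $S\subseteq N$,
$$g_A(S)=\frac1{|A|}\sum_{z\in A}f(S+z),\qquad\tilde g_A(S)=\frac1{|A|}\sum_{z\in A\setminus S}\tilde f(S+z).$$
For a set $H$ with $|H|=\log m\le r$, and $S\subseteq N\setminus H$,
$$g^H(S)=\frac1m\sum_{R\subseteq H}f(S\cup R),\qquad\tilde g^H(S)=\frac1m\sum_{R\subseteq H}\tilde f(S\cup R).$$

A sampled mean is monotone and submodular, and $g\ge f$ on its domain.

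**Lemma 2.1.** *Fix a constant number of sampled means, independently of the noise. W.h.p. each satisfies $|\tilde g(S)-g(S)|\le W/s^2$ for all $S$ in its domain with $|S|\le s$. Moreover, queries on pairs yield a number $\hat W$ with $W\le\hat W\le5W$ w.h.p.*

The estimate $\tilde g$ need not be submodular. We repair it by adding a small concave function of $|S|$, which gives the next lemma. Both proofs are in Appendix A.

**Lemma 2.2.** *Assume the event of Lemma 2.1. Let $\mathcal G$ be an intersection of $P$ matroids on the ground set of $g$, whose members have size at most $r$. Given $X\in\mathcal G$, a deterministic polynomial-time procedure $\mathrm{SOLVE}(g,\mathcal G,X)$ returns $S\in\mathcal G$ such that, whenever $X\subseteq T\in\mathcal G$,*
$$g(S)\ge(1-\alpha)g(X)+\alpha g(T)-O(\mathtt{OPT}/L).$$
*It evaluates $\tilde g$ only on sets of size at most $s$.*

## 3 The Generic Sampled Mean for Cardinality Constraints

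In this section $r<L^{1/3}$. We allow general $\mathcal F$, since Section 4 uses the same algorithm. Put $\Lambda=mL^{Pr}$. Here $s$ and $m$ are $L^{O(1)}$, so
$$(m\Lambda)^r=2^{O(r^2\log L)}=n^{o(1)}.\tag{3}$$

**Definition.** A set $A$ is **generic** if $|A|\ge m$ and every flat of every $M_j$ contains either all of $A$ or at most $|A|/L$ of its elements. We write
$$\mathcal F^A=\{S\in\mathcal F:\ A\not\subseteq\mathrm{span}_j(S)\text{ for all }j\}.$$

**Claim 3.1.** *Every set of $\Lambda$ elements contains a generic set, which can be found in polynomial time without querying $\tilde f$.*

**Claim 3.2.** *If $A$ is generic, then $\mathcal F^A$ is an intersection of $P$ matroids.*

A set in $\mathcal F^A$ can be extended by almost any element of $A$. The next lemma finds an extension that is about as good as the average one, even when the set was chosen using the noise.

**Lemma 3.3.** *Fix at most three generic sets, independently of the noise. Suppose that one of them, $A$, and a set $S\in\mathcal F^A$ are chosen using queries of size less than $n-1$. A deterministic polynomial-time procedure $\mathrm{COMPLETE}(A,S)$ returns a feasible set $S+z$ that w.h.p. satisfies*
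$$f(S+z)\ge g_A(S)-\tfrac\epsilon2\mathtt{OPT}.$$

These three statements are proved in Appendix B.

**Algorithm 1** GENERIC-SM

```
Input: a list of at most three generic sets, a constant integer d
for each A in the list and each X ⊆ N with |X| ≤ d do
    if X ∈ F then
        S ← SOLVE(g_A, F, X)
        record (A, S) as closed, with score g̃_A(S) − g̃_A(∅)
    if X ∈ F^A then
        S ← SOLVE(g_A, F^A, X)
        record (A, S) as open, with score g̃_A(S)
(A, S) ← a record of largest score
return S if the record is closed, and COMPLETE(A, S) otherwise
```

### 3.1 Analysis

Let $V$ be the true value of the output plus $\epsilon\,\mathtt{OPT}$.

**Lemma 3.4.** *W.h.p., for every $A$ in the list and all $X\subseteq T$ with $|X|\le d$, the function $g=g_A$ satisfies*
$$V\ge g(X)-g(\emptyset)+\alpha\big(g(T)-g(X)\big)\qquad\text{if }T\in\mathcal F,\tag{4}$$
$$V\ge g(X)+\alpha\big(g(T)-g(X)\big)\qquad\text{if }T\in\mathcal F^A.\tag{5}$$

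*Proof.* By Lemmas 2.1 and 2.2, the largest score is at least each right-hand side minus $o(\mathtt{OPT})$.

Averaging $f(S+z)\le f(S)+f(\{z\})$ over $z\in A$ gives $f(S)\ge g_A(S)-g_A(\emptyset)$. So if the winning record is closed, the output is worth at least its score minus $o(\mathtt{OPT})$.

The winner is chosen using queries of size at most $s+1<n-1$. So if it is open, Lemma 3.3 shows that the output is worth at least its score minus $(\epsilon/2+o(1))\mathtt{OPT}$. □

**Lemma 3.5.** *Let $P=1$, and let $A$ in the list have rank at least $d$. On the event of Lemma 3.4, there is $X\subseteq O$ with $|X|=d$ such that*
$$V\ge\frac d{d+1}\,g_A(X)+\alpha\big(g_A(O)-g_A(X)\big).$$

*Proof.* Write $g=g_A$. The set $O$ is a base. Let $X_0=\{o\in O:O-o\in\mathcal F^A\}$. An element of $A\cap O$ belongs to $X_0$. For $z\in A\setminus O$, all other elements of the unique circuit in $O+z$ belong to $X_0$. Thus $X_0$ spans $A$, and $|X_0|\ge d$.

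Take $X\subseteq X_0$ of size $d$ and put $\Delta=g(O)-g(X)$. By (1), some $o\in X$ satisfies $g(X-o)\ge g(X)-(g(X)-g(\emptyset))/d$. Submodularity gives $g(O-o)-g(X-o)\ge\Delta$. Applying (5) to $X-o\subseteq O-o$, and (4) to $X\subseteq O$, we get
$$V\ge\frac{d-1}dg(X)+\frac1dg(\emptyset)+\alpha\Delta,\qquad V\ge g(X)-g(\emptyset)+\alpha\Delta .$$
Add $d$ times the first inequality to the second, and divide by $d+1$. □

**Proof of Theorem 1.** For large $n$ we have $r=k<L^{1/3}$. Run GENERIC-SM with the solver of [BF24], one generic set $A$, and $d=k$. Since $|A|>k$, the set $A$ has rank $k$. In Lemma 3.5 we must then have $X=O$, so
$$V\ge\frac k{k+1}g_A(O)\ge\frac k{k+1}\mathtt{OPT}.$$
The converse is Claim C.1. □

## 4 Approximation Algorithms for Matroids

We use the exchange theorem of Greene and Magnanti [GM75]. If $B_1,B_2$ are bases and $B_1$ is partitioned into sets $H_i$, then $B_2$ can be partitioned into sets $Y_i$ so that every $(B_2\setminus Y_i)\cup H_i$ is a base. Counting shows that $|Y_i|=|H_i|$ and that each of these unions is disjoint. Extending independent sets to bases gives the following form.

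**Fact 4.1.** *Let $O$ and the disjoint union $H_1\cup\dots\cup H_t$ be independent in a matroid. There are pairwise disjoint $Y_1,\dots,Y_t\subseteq O$ such that, for each $i$, we have $|Y_i|\le|H_i|$, the set $O\setminus Y_i$ is disjoint from $H_i$, and $(O\setminus Y_i)\cup H_i$ is independent.*

### 4.1 Intersections of matroids

**Lemma 4.2.** *If $r\ge L^{1/3}$, a deterministic polynomial-time algorithm obtains ratio $\alpha-2\epsilon$ w.h.p.*

*Proof.* Here $\log m=O(\log r)$ and $r\to\infty$. Hence $B$ contains $t=\lceil P/\epsilon\rceil$ disjoint sets $H_1,\dots,H_t$ of size $\log m$. Let $\mathcal G_i$ be the intersection of the contractions $M_j/H_i$, and compute $S_i=\mathrm{SOLVE}(g^{H_i},\mathcal G_i,\emptyset)$. Return the set $S_i\cup H_i$ for which $\tilde g^{H_i}(S_i)$ is largest.

By monotonicity, $f(S_i\cup H_i)\ge g^{H_i}(S_i)$. So by Lemmas 2.1 and 2.2, the output is worth at least $\alpha f(T)-o(\mathtt{OPT})$ for every $i$ and every $T\in\mathcal G_i$.

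Apply Fact 4.1 in each matroid, and let $Y_i$ be the union of the $P$ sets obtained for $H_i$. Then $O\setminus Y_i\in\mathcal G_i$, and each element lies in at most $P$ of the sets $Y_i$. By (1), some $i$ has $f(O\setminus Y_i)\ge(1-P/t)\mathtt{OPT}\ge(1-\epsilon)\mathtt{OPT}$. □

**Theorem 4.3.** *Given an $\alpha$-solver for $P$ matroids, a deterministic polynomial-time algorithm obtains ratio $\min\{\alpha,1/2\}-2\epsilon$ w.h.p., at every rank.*

*Proof.* By Lemma 4.2 we may assume $r<L^{1/3}$. Run GENERIC-SM with one generic set $A$ and $d=P$, and write $g=g_A$.

Fix $z\in A$. In each $M_j$, deleting at most one element of $O$ leaves a set that does not span $z$. Indeed, delete $z$ if $z\in O$, and otherwise delete another element of the circuit in $O+z$, if there is such a circuit. Let $X$ be the set of deleted elements. Then $|X|\le P$ and $O\setminus X\in\mathcal F^A$.

Put $\Delta=g(O)-g(X)$, so that $g(O\setminus X)-g(\emptyset)\ge\Delta$. Applying (4) to $X\subseteq O$, and (5) to $\emptyset\subseteq O\setminus X$, we get
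$$V\ge g(X)-g(\emptyset)+\alpha\Delta,\qquad V\ge g(\emptyset)+\alpha\Delta .$$
Averaging gives $V\ge g(X)/2+\alpha\Delta\ge\min\{\alpha,1/2\}\,g(O)$, and $g(O)\ge\mathtt{OPT}$. □

With the solvers of Section 2, and after rescaling $\epsilon$, this proves Theorem 2(b) and Theorem 3.

### 4.2 One matroid

Now let $P=1$, $r<L^{1/3}$ and $\alpha=1-1/e-\epsilon<2/3$. Call a parallel class **heavy** if it has at least $m$ elements. Let $Z$ be the union of the heavy classes.

**Lemma 4.4.** *Suppose that there are at least $\Lambda$ parallel classes, or that $Z$ has rank at least three. Then GENERIC-SM, on a suitable input, obtains ratio $\alpha-\epsilon$ w.h.p.*

*Proof.* In the first case, apply Claim 3.1 to $\Lambda$ pairwise non-parallel elements. The resulting generic set has rank at least two. Lemma 3.5 with $d=2$ gives $V\ge\alpha\,\mathtt{OPT}$.

In the second case, take heavy classes $A_1,A_2,A_3$ with independent representatives $a_1,a_2,a_3$. Each $A_i$ is generic, since a flat contains all or none of a parallel class. Run GENERIC-SM on this list with $d=3$.

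Since $O$ is a base, Fact 4.1 with $H_i=\{a_i\}$ gives distinct $o_1,o_2,o_3\in O$ with $O-o_i\in\mathcal F^{A_i}$. Let $X=\{o_1,o_2,o_3\}$. Order $O$ with $X$ first, and take the weights in (1) for $f$. Some $i$ has $w_{o_i}\le f(X)/3$. Using (5), then $g_{A_i}\ge f$, then (1),
$$\begin{aligned}V&\ge(1-\alpha)f(X-o_i)+\alpha f(O-o_i)\\&\ge(1-\alpha)f(X)+\alpha f(O)-f(X)/3\ \ge\ \alpha\,\mathtt{OPT}.\qquad\square\end{aligned}$$

In the remaining case we average over the whole base $B$. For $T\subseteq N\setminus B$ define
$$G(T)=2^{-r}\sum_{R\subseteq B}f(T\cup R).$$
The sets $T\cup R$ may be far from feasible. The next lemma shows that $G$ still locates a good base.

**Lemma 4.5.** *Let $J\subseteq B$ and $T\subseteq N\setminus B$, with $T\cup J$ independent. Then:*

1. *$G(T)+\frac12f(J)\ge f(T\cup J)$.*
2. *Some base $I\subseteq T\cup B$ satisfies $f(I)\ge\frac23\big(G(T)+\frac12f(J)\big)$.*

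*Proof.* Pair each $R$ with $B\setminus R$. Submodularity and monotonicity give
$$2G(T)\ge f(T\cup B)+f(T)\ge2f(T\cup J)-f(J),$$
which is the first part.

For the second part, let $\Phi$ be the multilinear extension of $f$. It is monotone, and it is concave along non-negative directions. By pipage rounding, for each point $x$ of a matroid base polytope there is a base of value at least $\Phi(x)$ [CCPV11]. The point
$$x=\tfrac23\mathbf 1_{T\cup J}+\tfrac13\mathbf 1_B$$
is dominated by a point of the base polytope of the restriction to $T\cup B$. Moreover,
$$x=\tfrac13\mathbf 1_J+\tfrac23y,\qquad\text{where }y=\mathbf 1_{T\cup J}+\tfrac12\mathbf 1_{B\setminus J}.$$
Since $y\ge\mathbf 1_J$, concavity gives $\Phi(x)\ge\frac13f(J)+\frac23\Phi(y)$. Since $y\ge\mathbf 1_T+\frac12\mathbf 1_B$, we have $\Phi(y)\ge G(T)$. □

When estimating $G$ we avoid sets of size $r-2$, which keeps their noise fresh for a final comparison. Put
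$$\tilde G(T)=2^{-r}\sum_{R\subseteq B:\ |T\cup R|\ne r-2}\tilde f(T\cup R).$$

**Algorithm 2** BASE-SM

```
for each J ⊆ B do
    T_J ← argmax of G̃(T) over T ⊆ N \ B with T ∪ J independent
    add every base contained in T_J ∪ B to the candidate list
return a candidate with the largest average of f̃ over its subsets of size r − 2
```

**Lemma 4.6.** *There is $C=C(\mathcal D)$ such that the following holds. Suppose that there are fewer than $\Lambda$ parallel classes, $Z$ has rank at most two, and $r\ge\log\log n+C$. Then BASE-SM runs in polynomial time and obtains ratio $0.65$ w.h.p.*

*Proof.* We have $|N\setminus Z|<m\Lambda$. An independent set has at most two elements in $Z$ and at most $r$ outside it. By (3), there are at most $(n+1)^2(m\Lambda)^r\le n^3$ independent sets, and they can be listed. There are at most $8^r$ candidates. So the running time is polynomial.

*The list contains a good base.* Let $T\subseteq N\setminus B$ be independent. Every term $f(T\cup R)$ is at most $2\,\mathtt{OPT}$. The sets $R$ omitted from $\tilde G(T)$ all have one size, so they form at most a $1/\sqrt r=o(1)$ fraction of the subsets of $B$.

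Choose $C\ge0$ with $\kappa2^C\ge10^6$. Apply (2) with $q=2^r\ge2^C\log n$ and $\delta=1/400$, and take a union bound over $T$. Except with probability $2n^3e^{-6\log n}=o(1)$, every such $T$ satisfies
$$|\tilde G(T)-G(T)|\le\mathtt{OPT}/100 .$$
For $J=O\cap B$ it follows that $G(T_J)\ge G(O\setminus B)-\mathtt{OPT}/50$. Apply part 1 of Lemma 4.5 to $O\setminus B$ and part 2 to $T_J$. Some candidate then has value at least $\frac23\cdot\frac{49}{50}\mathtt{OPT}>0.653\,\mathtt{OPT}$.

*The last step finds a good base.* Condition on the noise of all sets whose size is not $r-2$. This fixes the candidates. By (1), the true average over the $(r-2)$-subsets of a candidate $I$ lies between $(1-2/r)f(I)$ and $f(I)$. By (2), all noisy averages are within $r^{-1/4}\mathtt{OPT}$ of the true ones, except with probability
$$2\cdot8^r\exp\Big(-\kappa r^{-1/2}\tbinom r2\Big)=o(1).$$
So the output is within $o(\mathtt{OPT})$ of the best candidate. □

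**Proof of Theorem 2.** We prove (a). If $r\ge L^{1/3}$, use Lemma 4.2. Otherwise compute the parallel classes, and use Lemma 4.4 if it applies. It always applies to a simple matroid, which has $n\ge\Lambda$ classes. If it does not apply, use Lemma 4.6 and the inequality $0.65>1-1/e$. Rescaling $\epsilon$ gives (a). Part (b) was proved in Section 4.1, and part (c) is Claim C.2. □

## A The Repaired Sampled Mean

**The three solvers.** Let $h$ be the objective and $\mathrm{opt}$ its optimum. Suppose all marginals are positive and at least $\mathrm{opt}/K$. Then feasible sets have size at most $K$. The algorithms of [BF24] and [LSV10] query only feasible sets with a constant number of elements added, as required.

The algorithm of [ST26] keeps a feasible set $I$ and the set $Q\supseteq I$ of all elements ever inserted. It queries subsets of $Q$ with at most $P$ elements added. It inserts a set $S$ disjoint from $I$ and removes $Y\subseteq I$ only if
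$$h(Q\cup S)-h(Q\setminus S)>a\,w(Y).$$
Here $w$ are the weights (1) of $I$, and $a$ is a parameter that is at least $2$ for large $P$. By (1) and submodularity, such a step raises $h(I)$ by at least half the left-hand side, hence by at least $|S|\,\mathrm{opt}/(2K)$. Therefore $|Q|\le2K$ throughout.

**Proof of Lemma 2.1.** Fix $S$ with $|S|\le s$. The sets queried in $\tilde g(S)$ are distinct and have value at most $2sW$. By (2) with $\delta=1/(4s^3)$, the estimate is within $W/(2s^2)$ of its expectation, except with probability $2e^{-\kappa s^3/16}$. There are at most $(n+1)^s\le2^{s^2}$ sets $S$, and $s\to\infty$, so a union bound applies.

The expectation of $\tilde g^H(S)$ is $g^H(S)$. For $\tilde g_A(S)$, the omitted terms $z\in S$ contribute at most $s^2W/m\le W/(2s^2)$.

For each $x$, the average of $f(\{x,z\})$ over $z\ne x$ lies in $[f(\{x\}),2W]$. By (2), w.h.p. all $n$ noisy averages have error at most $W/2$. Let $\hat W$ be twice the largest of them. □

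**Proof of Lemma 2.2.** Put $\lambda=\hat W/(rL)$ and $\tau=\lambda/s\ge W/s^2$. Let $e(S)=\tilde g(S)-g(S)$ when $|S|\le s$, and $e(S)=0$ otherwise. Thus $|e|\le\tau$. Define
$$\psi(j)=4\sum_{i=0}^{j-1}\max\{s+1-i,0\},\qquad g'(S)=g(S)+e(S)+\tau\psi(|S|)+\lambda|S| .$$
We can evaluate $g'$ exactly on sets of size at most $s$.

We claim that $g'$ is submodular and that all its marginals are at least $\lambda$. Take distinct $x,y\notin S$ and let $j=|S|$. If $j\le s$, then
$$\psi(j+1)-\psi(j)\ge4,\qquad2\psi(j+1)-\psi(j)-\psi(j+2)=4 .$$
After multiplication by $\tau$, these absorb the errors
$$e(S+x)-e(S)\ge-2\tau,\qquad e(S+x)+e(S+y)-e(S)-e(S+x+y)\ge-4\tau .$$
If $j>s$, all these errors and differences of $\psi$ vanish. This proves the claim.

For $|S|\le r$ we have $-\tau\le g'(S)-g(S)\le\tau+6\lambda r$. This interval has length at most $7\lambda r\le35W/L$.

Run the solver on $h(S)=g'(X\cup S)-g'(X)$, with the matroids of $\mathcal G$ contracted by $X$. Since $g\le2rW$ on sets of size at most $r$, the optimum of $h$ is at most $3rW$ for large $n$. The marginals of $h$ are at least $W/(rL)$, so we may take $K=3r^2L$. Every value of $g'$ that is needed is then on a set of size at most $bK+r\le s$.

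Adding $X$ to the solver's answer gives $S\in\mathcal G$ with $g'(S)\ge(1-\alpha)g'(X)+\alpha g'(T)$. Passing from $g'$ to $g$ loses at most $35W/L$.

Outside the event of Lemma 2.1, the solver might exceed its time or size bound, or return an infeasible set. In that case we stop it and return $X$. □

## B The Generic Sampled Mean

**Proof of Claim 3.1.** Start with $A$ equal to the given set. While some flat of some $M_j$ contains more than $|A|/L$ elements of $A$ but not all of them, replace $A$ by its intersection with that flat.

Each step lowers $\sum_j\mathrm{rank}_j(A)$, which is at most $Pr$. So the final set has size at least $\Lambda/L^{Pr}=m$. It suffices to inspect flats spanned by at most $r$ elements of $A$, which takes polynomial time by (3). □

**Proof of Claim 3.2.** We check that in a single matroid the independent sets not spanning $A$ form a matroid (a principal truncation). The family is closed under subsets, and it contains $\emptyset$ because there are no loops. Let $S,T$ be members with $|S|<|T|$.

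If $\mathrm{rank}(S\cup A)\ge|S|+2$, then any $x\in T\setminus S$ with $S+x$ independent gives a member. Otherwise $\mathrm{rank}(S\cup A)=|S|+1\le|T|$. Since $T$ does not span $A$, some $x\in T$ lies outside $\mathrm{span}(S\cup A)$. Then $S+x$ is independent and $\mathrm{rank}((S+x)\cup A)=|S|+2$, so $S+x$ is a member. □

**Selecting from the top values.** Taking the single largest noisy value may fail too often for a union bound over all sets $S$. We use a group of top values instead.

**Lemma B.1.** *Fix $\eta\in(0,1)$. Take $q$ distinct fixed feasible sets with average value $\bar v$, and call a set bad if its value is below $\bar v-2\eta\,\mathtt{OPT}$. Consider the $\ell=\lceil\sqrt q\rceil$ sets of largest noisy value. As $q\to\infty$, except with probability $2^{1-q^{1/4}}$, only $o(\ell)$ of them are bad, and none is bad if $\mathcal D$ is bounded above. The bounds are uniform in $f$ and the sets.*

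*Proof.* Put $v=\bar v-\eta\,\mathtt{OPT}$. We may assume $v>0$. All values lie in $[0,\mathtt{OPT}]$, so at least $\eta q$ sets have value at least $v$. A bad set has value below $(1-\eta)v$.

Choose a quantile $\theta$ with
$$\Pr[\xi>\theta]\le\frac{2\ell}{\eta q}\le\Pr[\xi\ge\theta].$$
As $q\to\infty$, it tends to the essential supremum of $\xi$, which is positive. By a Chernoff bound, except with probability $e^{-\ell/4}$, at least $\ell$ sets have noisy value at least $\theta v$. A bad set among the top $\ell$ must then have a multiplier above $\theta/(1-\eta)$.

The number of multipliers above $\theta/(1-\eta)$ is binomial, with mean $\mu=q\Pr[\xi>\theta/(1-\eta)]$. If $\mathcal D$ is bounded above, then $\mu=0$ for large $q$. Otherwise admissibility gives $\mu=o(q\Pr[\xi>\theta])=o(\ell)$. A binomial variable is at least $t\ge6\mu$ with probability at most $2^{-t}$. Take $t=6\mu+q^{1/4}=o(\ell)$. □

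The oracle itself supplies the randomness needed to choose among the top sets.

**Lemma B.2.** *From the values $\tilde f(N-x)$, $x\in N$, one can compute $L$ bits. If $\mathcal D$ is not bounded above, their law is within total variation distance $o(1)$ of uniform.*

*Proof.* Form $L$ groups of $\lfloor n/(2L)\rfloor$ pairs of elements, with all pairs disjoint. The bit of a group is the parity of the number of its pairs $(x,y)$ with $\tilde f(N-x)>\tilde f(N-y)$.

By subadditivity, at most one $x$ has $f(N-x)<f(N)/2$. For a pair without such an element, both outcomes of the comparison have probability at least $p=\Pr[\xi>2|\xi'|]>0$, where $\xi'$ is an independent copy of $\xi$. The comparisons are independent. So the bits are independent, and each has bias at most $(1-2p)^{\lfloor n/(2L)\rfloor-1}=o(1/L)$. □

**Proof of Lemma 3.3.** For $S\in\mathcal F^A$ let $A_S=A\setminus\bigcup_j\mathrm{span}_j(S)$ and $q=|A_S|$. Since $A$ is generic, $q\ge(1-P/L)|A|\ge m/2$. The sets $S+z$ with $z\in A_S$ are distinct and feasible. As $f(S+z)\le2\,\mathtt{OPT}$ for every $z$, their average value is at least $g_A(S)-2P\,\mathtt{OPT}/L$.

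COMPLETE lists the $\ell=\lceil\sqrt q\rceil$ of these sets with largest noisy value. It reads the bits of Lemma B.2 as an integer, reduces it modulo $\ell$, and returns the set in that position.

Apply Lemma B.1 with $\eta=\epsilon/5$ to every possible pair $(A,S)$. There are at most $3(n+1)^r\le3\cdot2^s$ pairs, and $q^{1/4}\ge s^2$. So w.h.p. its conclusion holds for all pairs at once. If $\mathcal D$ is bounded above, the returned set is then not bad.

Otherwise, condition on the noise of all sets of size less than $n-1$. This fixes $A$, $S$ and the list, and does not affect the bits. Uniform bits select each position with probability at most $1/\ell+2^{-L}\le2/\ell$. So the returned set is bad with probability $o(1)$.

A set that is not bad has value at least $g_A(S)-(2\epsilon/5+2P/L)\mathtt{OPT}$, which suffices for large $n$. □

## C Information Theoretic Lower Bounds

In both proofs the algorithm may see the entire table of noisy values. We denote its output by $\hat S$, and write $\Pr_0$ and $\Pr_\sigma$ for probabilities under the functions $f_0$ and $f_\sigma$.

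**Claim C.1.** *Fix $k\ge1$ and $\epsilon>0$. There is a bounded generalized exponential tail distribution such that, for all large $n$, every algorithm for cardinality $k$ has an instance on which its ratio is at most $k/(k+1)$ with probability at least $1-\epsilon$.*

*Proof.* Fix $U\subseteq N$ of size $t=\lceil2k/\epsilon\rceil$, and let $Z=N\setminus U$. For $\sigma\in U$ define the coverage functions
$$f_0(S)=|S\cap U|+\mathbf 1[S\cap Z\ne\emptyset],\qquad f_\sigma(S)=|S\cap U|+\mathbf 1[S\cap(Z+\sigma)\ne\emptyset].$$
The optimum of $f_\sigma$ is $k+1$. A feasible set that avoids $\sigma$ has value at most $k$.

Let $\ln\xi$ be uniform on $[0,\Gamma]$, where $\Gamma=2^{t+1}/\epsilon$. This distribution is bounded, and its density is continuous and positive at its supremum, as [HS18] requires.

The functions $f_0$ and $f_\sigma$ differ only on sets with $\sigma\in S\subseteq U$, and there by a factor of at most two. On each such set, the two laws of the answer are within total variation distance $(\ln2)/\Gamma$. The laws of the two tables are therefore within $2^t/\Gamma=\epsilon/2$.

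Since $|\hat S|\le k$, some $\sigma$ has $\Pr_0[\sigma\in\hat S]\le k/t\le\epsilon/2$. Then $\Pr_\sigma[\sigma\in\hat S]\le\epsilon$. □

For high-probability guarantees, exponential noise already gives this bound. Take $t=k+1$, so that some $\sigma$ has $\Pr_0[\sigma\notin\hat S]\ge1/(k+1)$. On each of the $2^k$ sets where the functions differ, the density of the answer under $f_0$ is at most twice its density under $f_\sigma$. Hence $\Pr_\sigma[\sigma\notin\hat S]\ge2^{-2^k}/(k+1)$, which does not depend on $n$.

**Claim C.2.** *Let $1\le r\le\log\log n$, and let the noise be exponential with mean one. There is a partition matroid of rank $r$ on which every algorithm has an instance where its ratio is at most $1/2$ with probability $1-O(1/\log n)$.*

*Proof.* The matroid has one part $Z$ of size $n-r+1$ and $r-1$ singleton parts, all of capacity one. For $\sigma\in Z$ define the monotone submodular functions
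$$f_0(S)=\min\{2,|S\cap Z|\},\qquad f_\sigma(S)=\min\{2,\ |S\cap Z|+\mathbf 1[\sigma\in S]\}.$$
The optimum of $f_\sigma$ is $2$. A feasible set that avoids $\sigma$ has value at most $1$.

The functions differ only on the $q=2^{r-1}\le\frac12\log n$ sets with $S\cap Z=\{\sigma\}$, where their values are $1$ and $2$. Let $\mathcal L$ be the likelihood ratio of the table under $f_\sigma$ against $f_0$. Under $f_\sigma$,
$$\ln\mathcal L=\sum_{i=1}^q(\xi_i-\ln2).$$
This sum has mean $q(1-\ln2)\le\frac14\ln n$ and variance $q\le\ln n$. Chebyshev's inequality gives $\Pr_\sigma[\mathcal L>\sqrt n]\le16/\ln n$.

Since $|\hat S\cap Z|\le1$, some $\sigma$ has $\Pr_0[\sigma\in\hat S]\le1/|Z|$. For this $\sigma$,
$$\Pr\nolimits_\sigma[\sigma\in\hat S]\le\frac{16}{\ln n}+\frac{\sqrt n}{|Z|}=O(1/\log n).\qquad\square$$

## D More related work

Several of our ingredients come from earlier papers.

- Averaging over the subsets of a smoothing set is from [HS17]. Bhawalkar et al. [BCF+25] take that set inside a base and run a robust exact-oracle algorithm on the contraction. Lemma 4.2 is a deterministic version of their reduction for several matroids.
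- Averaging over one added element appears in [HS18, Appendix B.1] and in [HWYZ22]. Choosing the last element by its noisy value is from [HS18], and Lemma B.1 strengthens that idea.
- Choosing between a solution and the elements used to smooth it underlies the $(1-1/e)/2$ guarantee of [HWYZ22].
- Correcting a nearly submodular function to an exactly submodular one is studied in [CDK22].
- Enumerating a small part of the optimum is classical; see [NW78].
- The functions in Claim C.2 are those of [HS18, Claim D.1], with worthless elements added and with noise that does not depend on $n$.

The new steps are the generic sets, the tight balance between (4) and (5), the rounding of an average over a whole base in Lemma 4.5, and the instance in Claim C.1. For general matroids we leave open the optimal ratio at the constantly many ranks strictly between $\log\log n$ and $\log\log n+C$.
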